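\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Env}{\mathcal E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Oc}{\mathcal O}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\hyp}{hyp}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[The sample cost of failure risk]{The Sample Cost of Failure Risk:\\ A Scenario Approach for Unrestricted Feedback\\ and an Exponential Gap at Positive Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

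\begin{document}
\begin{abstract}
We study how many recorded sequences of shocks are needed to learn a feedback policy that respects resource budgets. The system is known, consumption is convex in the actions, and the shocks are independent over time with unknown laws. For plans fixed in advance, the scenario approach gives sample sizes nearly linear in the horizon $H$, whether or not the best plan can fail. We prove that under feedback these two cases differ exponentially. If some policy never fails, then $\widetilde O(H^5d^4/\alpha)$ scenarios bring the failure probability below $\alpha$, where $d$ is the dimension of an action, and polynomially many also approximate the best utility. The bound restricts neither the policies nor the laws. It involves no margin, Lipschitz constant, state dimension or number of budgets. If the best policy may fail with any fixed positive probability, then $2^{\Omega(H)}$ scenarios can be necessary to bring the failure probability below $0.99$, even with scalar actions and two affine budgets. This exponential order is attained. As a consequence, optimizing a price charged only at failure can take exponentially more data than optimizing a clipped logarithmic barrier.
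\end{abstract}
\maketitle

\section{Introduction}

The operator of a machine often knows how load turns into wear, but knows the random shocks to that process only from past records. The same is true of demand for a stock and of inflow to a reservoir. From these records the operator must choose a policy that earns high utility and rarely overruns a budget. We call an overrun a \emph{failure} and a recorded sequence of shocks a \emph{scenario}.

Malo et al.\ \cite{malo} ask how such a policy can be learned and its risk assessed. They compare three formulations. An almost-sure budget forbids failure, as in \cite{saute}. A chance constraint, or a finite price of failure, accepts a positive risk. A clipped barrier also charges for coming close to the budget. Their performance comparisons take the optimization error of the learner as given. We ask how much data is needed to make that error small, and whether the answer depends on the formulation.

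For a plan that does not react to the shocks, the scenario approach answers this question \cite{calafiore,campi08,campi11}. Under convexity, the sample size is governed by the number of decision variables and by nothing else about the problem. A feedback policy has infinitely many decision variables, so this theory does not apply to it. We show that a polynomial guarantee of the same kind nevertheless holds for almost-sure budgets, and that no such guarantee exists at positive risk.

\subsection{The problem}

There are $H$ periods. In each one, an action in $\R^d$ is chosen and a shock is then observed. A policy $\pi$ has an expected utility $V(\pi)\in[0,1]$ and a failure probability $p(\pi)$. The benchmark is
\begin{equation}\tag{$P_{p_0}$}\label{prob}
 \sup_\pi V(\pi)\qquad\text{subject to}\qquad p(\pi)\le p_0,
\end{equation}
where the supremum is over all feedback policies. A learner receives $N$ scenarios and a tolerance $\alpha>p_0$. It must return a policy with risk at most $\alpha$ and utility close to the value of \eqref{prob}. The number $N$ may not depend on the laws of the shocks.

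\subsection{Contributions}

Our main result is the polynomial bound in contribution~(1).

(1)~We extend the scenario approach to unrestricted feedback (Theorem~\ref{thm:main}). For $p_0=0$, the tolerance $\alpha$ is met with $\widetilde O(H^5d^4/\alpha)$ scenarios, where $\widetilde O$ omits a logarithmic factor. A polynomial number also gives nearly optimal utility. The learner issues a certificate of risk and utility, which is valid even if no policy has zero risk.

(2)~We prove that the problem is exponentially harder for every fixed $p_0>0$ (Theorem~\ref{thm:lower}). For every $\alpha<1$, meeting the tolerance can require $2^{cH}$ scenarios, where $c>0$ depends only on $p_0$ and $\alpha$. In the example, failure is the violation of one linear equation in scalar actions. For fixed $d$, $2^{O(H)}$ scenarios suffice (Proposition~\ref{prop:upper}).

(3)~We deduce a statistical reason for the interior barrier of \cite{malo} (Corollary~\ref{cor:barrier}). Under Lipschitz utility and consumption, the clipped barrier objective can be optimized with polynomially many scenarios. Under the same assumptions, the failure-only price can require exponentially many.

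\subsection{Relation to existing work}

For a convex program with $D$ variables, $O((D+\log(1/\zeta))/\alpha)$ sampled constraints give violation probability at most $\alpha$ with confidence $1-\zeta$ \cite{calafiore,campi08}. Discarding some of the constraints treats positive risk with a similar dependence on $D$ \cite{campi11}. See also \cite{luedtke} for finite decision sets and Lipschitz constraints, and \cite{kariotoglou} for coupled programs with finitely many variables.

Two extensions to feedback are closest to ours. Vayanos, Kuhn and Rustem \cite{vayanos} sample constraints after restricting the policy to a finite-dimensional family. Maggioni, Dabbene and Pflug \cite{maggioni} avoid this restriction by sampling a tree, with sample sizes that compound from one stage to the next. To our knowledge, no bound polynomial in $H$ was known for unrestricted policies and general convex constraints.

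Polynomial bounds in reinforcement learning use other assumptions. Those of \cite{wan,maran} grow with the support or effective dimension of the exogenous process. Those of Lu and Yi \cite{lu} for chance constraints use finitely many states and actions, bounded successor support and rounded budgets. The exponential estimates of \cite{shapiro,kearns} count paths of a tree or calls to a simulator. With known dynamics and independent shocks, exponentially many paths can be assembled from few scenarios. Theorem~\ref{thm:lower} bounds the data themselves, for learners with unlimited computation.

Our proofs use several known ideas. Intersecting convex hulls over all small deletions gives Tukey's depth regions, which are the safe areas of Byzantine agreement \cite{mendes}. Deep points are built one coordinate at a time in \cite{mulzer,beimel}. We also use $\varepsilon$-nets \cite{haussler}, sample compression \cite{littlestone}, and overlapping subsamples in place of independent ones, in the spirit of \cite{nisan}. The lower bound reads control as a game against nature \cite{papadimitriou} and borrows the split-and-fold step of interactive proofs \cite{bootle}.

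Section~\ref{sec:model} gives the model. Sections~\ref{sec:zero} and~\ref{sec:positive} treat zero and positive risk, and Sect.~\ref{sec:scope} discusses their scope. The proofs are in Appendices A--C.

\section{Convex budgets and scenarios}\label{sec:model}

\subsection{Model}

The action set $A\subset\R^d$ is nonempty, compact and convex. We put $D=Hd$ and $[N]=\{1,\dots,N\}$. The shocks $\xi_1,\dots,\xi_H$ take values in Polish spaces and are independent, with unknown laws $P_1,\dots,P_H$. A \emph{policy} consists of Borel maps $a_t=\pi_t(\xi_{<t})\in A$. This includes every feedback on the physical state and the remaining budgets.

The dynamics enter through known Borel functions of $a\in A^H$ and $\xi=(\xi_1,\dots,\xi_H)$. These are the total utility $U(a,\xi)\in[0,1]$ and the total consumption $G_k(a,\xi)$ of each resource $k\in[K]$, with any discounting included. For budgets $b_k>0$, we set
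\[
 V(\pi)=\E_\pi U(a,\xi),\qquad
 p(\pi)=\Pp_\pi\bigl(G_k(a,\xi)>b_k\text{ for some }k\bigr).
\]

\begin{assumption}[Convex budgets]\label{ass}
For every $\xi$, the function $U(\cdot,\xi)$ is concave and upper semicontinuous, and each $G_k(\cdot,\xi)$ is convex and lower semicontinuous.
\end{assumption}

The assumption covers linear systems with random coefficients, convex consumption and concave utility. In particular it covers the wear-allowance model of \cite[Example~1]{malo} over a finite horizon. The dependence on the shocks is arbitrary. The feasible actions need not have an interior, so balance equations are allowed.

\subsection{Data}

The learner observes $N$ independent scenarios $(\xi^i_1,\dots,\xi^i_H)$, $i\in[N]$. Its policy is evaluated on a new scenario. A \emph{recombination} of the data is a sequence $(\xi_1^{i_1},\dots,\xi_H^{i_H})$ with arbitrary indices. For a fixed policy $\sigma$, let $p^{(N)}(\sigma)$ be the probability that $\sigma$ fails on at least one recombination. Each recombination has the law of a scenario, so
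\begin{equation}\label{eq:recomb}
 p^{(N)}(\sigma)\le N^Hp(\sigma).
\end{equation}
If $\sigma$ cannot fail while each shock stays in a set of probability at least $1-\varepsilon$, then also $p^{(N)}(\sigma)\le NH\varepsilon$. This second bound is the useful one for unbounded shocks.

\section{Learning under almost-sure budgets}\label{sec:zero}

\subsection{The guarantee}

The learner returns a policy $\widehat\pi$ and a number $\widehat v\in[0,1]\cup\{-\infty\}$. The value $-\infty$ means that it issues no certificate.

\begin{theorem}[Scenario approach for feedback policies]\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumption~\ref{ass} hold, let $\alpha,\zeta,\eta\in(0,1/2]$, and suppose that
\begin{equation}\label{eq:N}
 N\ge C\,\frac{D^3}{\eta}\Bigl(\frac{HD}{\alpha}+\frac1{\eta^2}\Bigr)\log\frac N\zeta .
\end{equation}
For all laws $P_1,\dots,P_H$, the learner of Sect.~\ref{sec:learner} satisfies the following.
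\begin{enumerate}
\item[(i)] \emph{Certificate.} With probability at least $1-\zeta$, either $\widehat v=-\infty$ or
\[
 p(\widehat\pi)\le\alpha\qquad\text{and}\qquad V(\widehat\pi)\ge\widehat v-\alpha-3H\eta .
\]
\item[(ii)] \emph{Comparison.} For every policy $\sigma$, we have $\widehat v\ge V(\sigma)-2H\eta$ with probability at least $1-\zeta-p^{(N)}(\sigma)$.
\end{enumerate}
\end{theorem}

Suppose that some policy has zero risk. Then $\eta=1/2$ shows that $\widetilde O(H^5d^4/\alpha)$ scenarios meet the tolerance with probability at least $1-2\zeta$. For $\alpha\le\varepsilon\le1$, the choice $\eta=\varepsilon/(6H)$ also gives utility within $2\varepsilon$ of the best zero-risk value, with
\[
 N=\widetilde O\Bigl(\frac{H^6d^4}{\alpha\varepsilon}+\frac{H^6d^3}{\varepsilon^3}\Bigr).
\]
The factor $1/\alpha$ cannot be avoided, because a constraint that appears with probability $2\alpha$ is usually absent from $o(1/\alpha)$ scenarios.

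\subsection{The learner}\label{sec:learner}

A natural first attempt is to solve the problem on the tree of all recombinations. The difficulty is that an early action then depends on the records of later periods, so these records no longer test it. Counting active constraints bounds this dependence only by $(d+1)^H$ (Appendix~\ref{app:upper}).

We use many small trees instead. The actions are kept in the convex hull of the feasible sets of the trees, and they must stay there when a prescribed number of trees is deleted. That number shrinks by a fixed factor in each period, so exponentially many trees are needed. They can share polynomially many scenarios, because only $O(D^2)$ of them determine the actions along any one path.

We first choose the subsamples. Put
\begin{equation}\label{eq:parameters}
 \nu=D+2,\quad \delta=\frac{\alpha}{5\nu H},\quad
 \gamma=2^{-\nu}(N+1)^{-H},\quad M=\bigl\lceil2\gamma^{-2}(N+1)^{\nu+1}\bigr\rceil .
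\end{equation}
Call a tuple $T\in[N]^n$ \emph{faithful} for a family $\mathcal R$ of subsets of $[N]$ if two conditions hold for every $R\in\mathcal R$. First, $T$ has an entry in $R$ whenever $|R|>\delta N$. Second, the fraction of its entries in $R$ is within $\eta$ of $|R|/N$. Entries are always counted with multiplicity.

\begin{proposition}[Subsamples]\label{prop:design}
For an absolute constant $C_0$ and
\[
 n=\Bigl\lceil C_0(\delta^{-1}+\eta^{-2})\Bigl(\nu\log\frac1{\delta\eta}+\log\frac1\gamma\Bigr)\Bigr\rceil,
\]
there are $T_1,\dots,T_M\in[N]^n$ such that, for every family of Vapnik--Chervonenkis (VC) dimension at most $\nu$, all but at most $\gamma M$ of them are faithful.
\end{proposition}

These tuples are fixed before the data are seen. Let $g(a,\xi)=U(a,\xi)$ if $a\in A^H$ meets every budget, and $g(a,\xi)=-\infty$ otherwise. \emph{Tree $j$} has the value functions $W_H^j=g$ and
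\begin{equation}\label{eq:tree}
 Q^j_t(a_{\le t};\xi_{<t})=\frac1n\sum_{i\in T_j}W^j_t(a_{\le t};\xi_{<t},\xi_t^i),\qquad
 W^j_{t-1}(a_{<t};\xi_{<t})=\max_{a_t}Q^j_t(a_{\le t};\xi_{<t}).
\end{equation}
They are defined for every history of shocks, including histories that do not occur in the data. The function $W^j_t$ uses only records of periods after $t$.

Let $\Fc_k$ be the class of functions $f:\R^k\to[0,1]\cup\{-\infty\}$ for which
$\hyp f=\{(x,s):0\le s\le f(x)\}$ is compact and convex, possibly empty. Equivalently, $f$ is concave and upper semicontinuous, and $\{f\ge0\}$ is bounded. Averaging and partial maximization preserve these properties, so the functions in Eq.~\eqref{eq:tree} have them as functions of the actions. For a family $f=(f_j)_{j\in[M]}$ in $\Fc_k$, a set $I\subseteq[M]$ and an integer $q\ge0$, define
\[
 f_I(x)=\max\Bigl\{s:(x,s)\in\conv\bigcup_{j\in I}\hyp f_j\Bigr\},\qquad
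 \Env_qf(x)=\min_{|I|\ge M-q}f_I(x),
\]
with $\max\varnothing=-\infty$. The convex hull shown is $\hyp f_I$, so $f_I\in\Fc_k$. Thus $\Env_qf$ is the concave envelope of the family after the least favorable deletion of $q$ members. The next two propositions show that this quantity survives an action and a shock.

\begin{proposition}[One coordinate of an action]\label{prop:action}
Let $k<D$, let $f_j\in\Fc_{k+1}$, and put $\bar f_j(x)=\max_yf_j(x,y)$. Suppose that $\Env_{2q}\bar f(x)\ge v\ge0$. Put $Y_I=\{y\in\R:f_I(x,y)\ge v\}$ and
\[
 y^*=\min_{|I|\ge M-q}\max Y_I .
\]
Then $\Env_qf(x,y^*)\ge v$, and $y^*=\max Y_J$ for some $J\subseteq[M]$ with $|J|\le\nu$.
\end{proposition}

\begin{proposition}[One shock]\label{prop:shock}
Let $k\le D$ and $q\ge\lfloor\gamma M\rfloor$. For each $i\in[N]$, let $w^i=(w^i_j)_{j\in[M]}$ be a family in $\Fc_k$, and put $f_j=n^{-1}\sum_{i\in T_j}w^i_j$. If $\Env_{(N+1)q}f(x)\ge v\ge0$, then the numbers $\phi_i=\Env_qw^i(x)$ satisfy
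\[
 \#\{i:\phi_i=-\infty\}\le\nu\delta N,\qquad
 \frac1N\sum_{i=1}^N\phi_i^+\ge v-\eta-\nu\delta ,
\]
where $\phi^+=\max\{\phi,0\}$.
\end{proposition}

We now define the policy. Set $q_t=(2^d(N+1))^{H-t}\lfloor\gamma M\rfloor$, so that $q_0\le M/4$. The certificate is $\widehat v=v_0=\Env_{q_0}W_0$, the $(q_0+1)$th largest of the tree values $W_0^j$. In period $t$ the policy proceeds as follows.
\begin{enumerate}
\item If $v_{t-1}=-\infty$, it takes a fixed action, sets $v_t=-\infty$ and skips the other steps.
\item It chooses the coordinates $c=1,\dots,d$ of $a_t$ in order. Coordinate $c$ is the number $y^*$ of Proposition~\ref{prop:action} with $v=v_{t-1}$ and $q=2^{-c}q_{t-1}$. Here $x$ lists all coordinates chosen so far, and $f_j$ is $Q^j_t(\cdot;\xi_{<t})$ maximized over the coordinates of $a_t$ after $c$.
\item It observes $\xi_t$ and sets $v_t=\Env_{q_t}W_t(a_{\le t};\xi_{\le t})$.
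\end{enumerate}
After step~(2), Proposition~\ref{prop:action} gives
\begin{equation}\label{eq:invariant}
 \Env_{(N+1)q_t}Q_t(a_{\le t};\xi_{<t})\ge v_{t-1}\ge0,
\end{equation}
and in particular $a_t\in A$. Every tree ends in the same function $g$. Hence, if $v_H\ge0$, then $v_H=g(a,\xi)$ and no budget has been exceeded.

\begin{remark}[Guaranteed objectives]
Suppose that $U=0$ and that the first coordinate of $a_1$ is to be maximized. It could be a revenue that is promised in advance and enforced by one of the budgets. If $p(\sigma)=0$, then almost surely every interval $Y_I$ of the first step contains the promise made by $\sigma$. The learned promise is therefore at least as large. Together with Theorem~\ref{thm:main}(i), this is the usual form of the scenario guarantee.
\end{remark}

\section{Learning at positive risk}\label{sec:positive}

\subsection{An exponential lower bound}

By Eq.~\eqref{eq:recomb}, Theorem~\ref{thm:main} also competes with policies whose risk is at most $\zeta N^{-H}$. For fixed plans, a larger risk is handled by discarding scenarios. No analogous repair is possible under feedback.

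\begin{theorem}[Positive risk requires exponentially many scenarios]\label{thm:lower}
Let $0<p_0<\alpha<1$, put $\lambda=\lceil5\log(e/p_0)/(1-\alpha)\rceil$, and let $H\ge5\lambda^8$. There are a problem with $A=[0,1]$, finite shock spaces, zero utility and two budgets with consumption affine in the actions, and a finite set of product laws, such that:
\begin{enumerate}
\item[(i)] under each of the laws, some policy has $p(\sigma)\le p_0$;
\item[(ii)] every learner that uses $N\le2^{H/(2\lambda^7)}$ scenarios has $\E\,p(\widehat\pi)>\alpha$ under one of the laws.
\end{enumerate}
The learner and its policy may be randomized.
\end{theorem}

In the construction, an early action should equal a hidden integer with exponentially many digits. A scenario reveals that integer modulo only one of exponentially many primes. The later periods test divisibility by the prime that occurs in deployment. Each of them is an update $x\leftarrow x-\xi a$, as for a wear allowance, and it lets an informed policy nearly halve the number of digits of $x$. A wrong residue survives these updates with high probability, whatever real actions are taken.

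For $\alpha=0.99$ and a small constant $c>0$, the theorem allows $p_0=\exp(-cH^{1/8})$ and then requires $\exp(\Omega(H^{1/8}))$ scenarios. The factor $N^H$ in Eq.~\eqref{eq:recomb} therefore reflects a real restriction on the comparison policies in Theorem~\ref{thm:main}: an inverse polynomial risk is not small enough.

\subsection{Upper bounds and the clipped barrier}

The exponential order is correct. Part~(ii) below is a standard counting estimate of the kind used in \cite{kearns}, which we record for the corollary that follows.

\begin{proposition}[Dynamic programming on all recombinations]\label{prop:upper}
Let $N\ge2$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass}, there is a learner with
$\E\,p(\widehat\pi)\le\inf_\sigma p(\sigma)+2H\sqrt{\kappa/N}$, where $\kappa=H^2(d+1)^H\log(N+1)$.
\item[(ii)] For any Borel loss with values in $[0,1]$ and any finite nonempty $A'\subseteq A$, there is a learner whose expected loss exceeds that of any policy with actions in $A'$ by at most $2H\sqrt{\kappa/N}$, where $\kappa=H\log|A'|$.
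\end{enumerate}
\end{proposition}

For fixed $d$ and $0<p_0<\alpha<1$, the worst-case number of scenarios needed for $\E\,p(\widehat\pi)\le\alpha$ is thus $2^{\Theta(H)}$.

We apply these results to the rewards of \cite{malo}. Let $u_t\le\bar u$ be the utility of period $t$, where $\bar u\ge0$, and let $z_{t,k}$ be the fraction of budget $k$ that remains after that period. For a price $m>0$ and a weight $\theta>0$, the clipped barrier reward is
\begin{equation}\label{eq:barrier}
 r_t=\max\Bigl\{-m,\;u_t-\theta\sum_{k=1}^K\log(1+1/z_{t,k})\Bigr\},
\end{equation}
with $r_t=-m$ if some $z_{t,k}\le0$. The failure-only reward is $-m$ if some $z_{t,k}<0$, and $u_t$ otherwise. In either case, the \emph{optimization error} of a policy is its shortfall from the best expected average reward over the $H$ periods.

\begin{corollary}[Clipped barrier and failure-only price]\label{cor:barrier}
Let $A\subseteq[0,1]^d$. Suppose that, for all shocks, $u_t$ and $z_{t,k}$ are $L$-Lipschitz functions of the actions in the maximum norm, with $L>0$.
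\begin{enumerate}
\item[(i)] Put $L_m=L(1+K\theta e^{(m+\bar u)/\theta})/(m+\bar u)$ and let $\varepsilon>0$. Under the clipped barrier, an expected optimization error of at most $2\varepsilon(m+\bar u)$ is attained whenever
$N\ge2+4H^3d\,\varepsilon^{-2}\log\lceil L_m/\varepsilon\rceil$.
\item[(ii)] There is an absolute constant $c>0$ such that, for all large $H$, some problem with $d=1$, $K=L=2$ and zero utility has the following property. Under the failure-only price, every learner with $N\le2^{cH}$ has expected optimization error at least $2m/5$ for some law.
\end{enumerate}
\end{corollary}

Since $\log L_m$ grows only linearly in $m/\theta$, the bound in~(i) remains polynomial when the weight of the barrier is inverse polynomial in $H$.

\section{Choice of formulation, scope and conclusion}\label{sec:scope}

\subsection{What each formulation requires}

An almost-sure benchmark can be learned under convexity alone. A benchmark with positive risk needs a further assumption if the data are to grow polynomially with the horizon. A clipped barrier with Lipschitz utility and consumption is one such assumption. It changes the objective, since it gives no credit for meeting a budget by an extremely small margin. Theorem~\ref{thm:lower} shows that convexity and Lipschitz consumption are not enough without a change of this kind.

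\subsection{Scope of the results}

The results count scenarios and not operations. The learner of Theorem~\ref{thm:main} uses exponentially many trees of exponential size and is not a practical algorithm. We do not know whether its dependence on $H$ and $d$ can be reduced to the order $Hd$ that suffices for fixed plans. Known dynamics, observed shocks and independence between periods are used throughout. The example of Theorem~\ref{thm:lower} has coefficients with exponentially many digits. It rules out a guarantee that ignores numerical precision, and it does not show that well-conditioned problems are hard.

\subsection{Conclusion}

Unrestricted feedback under convex budgets admits a distribution-free scenario guarantee with polynomial sample size. For fixed plans, this guarantee extends to the optimum of a chance constraint at little extra cost. Under feedback, the same extension costs exponentially many scenarios at every fixed positive level of risk.

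\appendix
\numberwithin{equation}{section}

\section{Proofs for almost-sure budgets}\label{app:zero}

All policies and value functions in Appendices~\ref{app:zero} and~\ref{app:upper} are Borel in the history and the data. They are built from finite operations and from projections of Borel sets with compact sections, and such projections are Borel \cite[Theorem~18.18]{kechris}. Ties among finitely many choices are broken in a fixed order.

\subsection{The subsamples}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
We use two standard facts about a family of VC dimension at most $\nu$ and a confidence $1-\gamma/4$. An independent sample of size $O(\delta^{-1}(\nu\log(1/\delta)+\log(1/\gamma)))$ meets every member of probability greater than $\delta$ \cite{haussler,blumer}. A sample of size $O(\eta^{-2}(\nu\log(1/\eta)+\log(1/\gamma)))$ estimates the probabilities of all members within $\eta$ \cite[Chapter~4]{anthony}. For a suitable $C_0$, a uniform tuple in $[N]^n$ is therefore unfaithful for a given family with probability at most $\gamma/2$.

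Draw $M$ tuples independently. By Hoeffding's inequality, more than $\gamma M$ of them are unfaithful for this family with probability at most
\[
 \exp(-M\gamma^2/2)\le\exp(-(N+1)^{\nu+1}).
\]
By Sauer's lemma the family has at most $(N+1)^\nu$ members. There are thus at most $2^{N(N+1)^\nu}$ nonempty families to consider. The union bound is less than one, so a suitable choice exists.
\end{proof}

\subsection{The envelope after an action and after a shock}

\begin{proof}[Proof of Proposition~\ref{prop:action}]
Each $Y_I$ is a compact interval or is empty, and it increases with $I$. Projection commutes with convex hulls, so $\max_yf_I(x,y)=\bar f_I(x)$. If $I$ and $I'$ each omit at most $q$ indices, their intersection omits at most $2q$. Hence $Y_I\cap Y_{I'}\supseteq Y_{I\cap I'}\ne\varnothing$. The intervals in the definition of $y^*$ therefore meet pairwise, and their least right endpoint lies in all of them. This gives $\Env_qf(x,y^*)\ge v$.

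Let $I$ attain the minimum. The point $(x,y^*,v)$ lies in $\hyp f_I\subset\R^{k+2}$. By Carath\'eodory's theorem it lies in $\hyp f_J$ for some $J\subseteq I$ with $|J|\le k+3\le\nu$. Then $y^*\in Y_J\subseteq Y_I$, so $y^*=\max Y_J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shock}]
Fix $\iota>0$. For each $i$, choose $I_i$ omitting at most $q$ indices with $w^i_{I_i}(x)=\phi_i$. A function in $\Fc_k$ is the infimum of its affine majorants. Hence there is an affine function $h_i$ such that $h_i\ge w^i_j$ for every $j\in I_i$, and
\begin{equation}\label{eq:majorant}
 h_i(x)<0\ \text{ if }\phi_i=-\infty,\qquad
 h_i(x)\le\phi_i+\iota\ \text{ otherwise}.
\end{equation}
Let $\mathcal R$ consist of the sets $\{i:h_i(y)<s\}$ with $y\in\R^k$ and $s\in\R$. The functions $i\mapsto s-h_i(y)$ lie in a vector space of dimension at most $k+2$. Their positivity sets therefore have VC dimension at most $k+2\le\nu$.

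Let $I$ consist of the $j\in\bigcap_iI_i$ for which $T_j$ is faithful for $\mathcal R$. It omits at most $Nq+\lfloor\gamma M\rfloor\le(N+1)q$ indices, so $f_I(x)\ge v$. By Carath\'eodory's theorem in $\R^{k+1}$, there are at most $\nu$ points $y_l$, indices $j_l\in I$ and convex weights $\vartheta_l$ with
\[
 x=\sum_l\vartheta_ly_l,\qquad f_{j_l}(y_l)\ge0,\qquad
 v\le\sum_l\vartheta_lf_{j_l}(y_l).
\]
For $i\in T_{j_l}$ we have $h_i(y_l)\ge w^i_{j_l}(y_l)\ge0$. Thus $T_{j_l}$ has no entry in $\{i:h_i(y_l)<0\}$, and by faithfulness this set has at most $\delta N$ elements. Let $Z$ be the union of these sets over $l$, so that $|Z|\le\nu\delta N$. For $i\notin Z$ we have $h_i(x)=\sum_l\vartheta_lh_i(y_l)\ge0$. By Eq.~\eqref{eq:majorant}, $\phi_i$ is then finite. This proves the first claim.

For the second, write $\chi(s)=\min\{1,s^+\}=\int_0^1\mathbf 1_{\{s\ge u\}}\,du$. Integrating the second condition of faithfulness over $u$ gives
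\[
 f_{j_l}(y_l)\le\frac1n\sum_{i\in T_{j_l}}\chi(h_i(y_l))
 \le\eta+\frac1N\sum_{i=1}^N\chi(h_i(y_l)).
\]
For $i\notin Z$, the sum $\sum_l\vartheta_l\chi(h_i(y_l))$ is at most $h_i(x)\le\phi_i+\iota$. For $i\in Z$ it is at most one. Consequently $v\le\eta+\nu\delta+\iota+N^{-1}\sum_i\phi_i^+$, and we let $\iota\downarrow0$.
\end{proof}

\subsection{The certificate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We first record what Eq.~\eqref{eq:N} provides. For large $C$ it gives $H/\delta\le N$ and $1/\eta\le N$. By Eq.~\eqref{eq:parameters}, both $\log(1/\gamma)$ and $\log M$ are $O(D\log N)$, and
$n=O((HD/\alpha+\eta^{-2})D\log N)$. Also $\nu\delta=\alpha/(5H)$. Hence, for a large absolute $C$,
\begin{equation}\label{eq:conditions}
 2D\nu n\le\eta N,\qquad
 M^{2D\nu}\bigl(e^{-\nu\delta N/4}+e^{-N\eta^2}\bigr)\le\frac{\zeta\delta}H .
\end{equation}

\emph{Descriptions of the actions.} Fix $t$ and a history $\xi_{<t}$ on which $v_{t-1}\ge0$. For each $s\le t$, Carath\'eodory's theorem, applied to the minimizing set in the definition of $v_{s-1}$, gives
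\[
 v_{s-1}=(W_{s-1})_J(a_{<s};\xi_{<s})\quad\text{for some $J$ with }|J|\le\nu .
\]
By Proposition~\ref{prop:action}, each coordinate of $a_s$ is $\max Y_J$ for another set of at most $\nu$ trees. Thus $a_{\le t}$ can be reconstructed, one number after another, from $\xi_{<t}$ and the trees named in a list of $t(d+1)\le2D$ such sets.

Call any such list $\mathbf J$ a \emph{description}. There are at most $M^{2D\nu}$ descriptions. Let $x_{\mathbf J}$ be the result of the reconstruction, or a fixed point of $A^t$ if the reconstruction meets an empty set. It uses the record $\xi_t^i$ only if $i$ is an entry of some $T_j$ named in $\mathbf J$. These indices do not depend on the data, and by Eq.~\eqref{eq:conditions} there are at most $\eta N$ of them.

\emph{From recorded shocks to a new shock.} For any fixed $t$ and $\xi_{<t}$, put
\[
 \phi_{\mathbf J}(\omega)=\Env_{q_t}W_t(x_{\mathbf J};\xi_{<t},\omega).
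\]
Condition on the records of all other periods and on the records of period $t$ that $\mathbf J$ uses. Since $W_t$ uses only later periods, $\phi_{\mathbf J}$ is now a fixed function. At least $(1-\eta)N\ge N/2$ records of period $t$ remain, and they are independent with law $P_t$. Consider the two statements
\begin{gather}
 \#\{i:\phi_{\mathbf J}(\xi_t^i)=-\infty\}\le\nu\delta N
 \ \Longrightarrow\ P_t(\phi_{\mathbf J}=-\infty)\le4\nu\delta,\label{eq:gen1}\\
 \int\phi_{\mathbf J}^+\,dP_t\ge\frac1N\sum_{i=1}^N\phi_{\mathbf J}^+(\xi_t^i)-2\eta .\label{eq:gen2}
\end{gather}
If $P_t(\phi_{\mathbf J}=-\infty)>4\nu\delta$, the count among the remaining records has mean greater than $2\nu\delta N$. By Chernoff's inequality, \eqref{eq:gen1} thus fails with probability at most $e^{-\nu\delta N/4}$. The average in \eqref{eq:gen2} exceeds the average over the remaining records by at most $\eta$. By Hoeffding's inequality, \eqref{eq:gen2} thus fails with probability at most $e^{-N\eta^2}$.

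Call $\xi_{<t}$ \emph{regular} if both statements hold for every description. By Eq.~\eqref{eq:conditions}, each fixed history is irregular with probability at most $\zeta\delta/H$ over the data. Apply Fubini's theorem, Markov's inequality and a union bound over $t$. With probability at least $1-\zeta$, the data are such that for every $t$ a new history $\xi_{<t}$ is irregular with probability at most $\delta$.

\emph{Summation over periods.} Fix such data and suppose that $\widehat v\ge0$. Consider a regular history with $v_{t-1}\ge0$. By Eq.~\eqref{eq:invariant}, Proposition~\ref{prop:shock} applies with $x=a_{\le t}$, $q=q_t$, $v=v_{t-1}$ and $w^i_j=W^j_t(\cdot;\xi_{<t},\xi^i_t)$. If $\mathbf J$ describes $a_{\le t}$, then $\phi_i=\phi_{\mathbf J}(\xi_t^i)$ and $v_t=\phi_{\mathbf J}(\xi_t)$. Equations \eqref{eq:gen1} and \eqref{eq:gen2} give
\[
 \Pp(v_t=-\infty\mid\xi_{<t})\le4\nu\delta,\qquad
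 \E[v_t^+\mid\xi_{<t}]\ge v_{t-1}-3\eta-\nu\delta .
\]
We add the irregular histories and sum over $t$. This yields
\[
 p(\widehat\pi)\le\Pp(v_H=-\infty)\le H(4\nu+1)\delta\le\alpha
\]
and
\[
 V(\widehat\pi)\ge\E v_H^+\ge\widehat v-3H\eta-H(\nu+1)\delta\ge\widehat v-3H\eta-\alpha.\qedhere
\]
\end{proof}

\subsection{The comparison}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\psi_t(i_1,\dots,i_t)$ be the average utility of $\sigma$ over the recombinations that begin with the given indices. Then $\E\psi_0=V(\sigma)$. Changing one of the $NH$ independent records changes $\psi_0$ by at most $1/N$. By the bounded-differences inequality, $\psi_0\ge V(\sigma)-H\eta$ except with probability $e^{-2NH\eta^2}\le\zeta$. Suppose that this holds and that $\sigma$ fails on no recombination.

For each $t$ and each index prefix $i_{<t}$, the sets $\{i:\psi_t(i_{<t},i)<s\}$, $s\in\R$, form a family of VC dimension at most one. There are at most $(N+1)^H$ prefixes. Hence all but $(N+1)^H\gamma M\le M/4$ tuples are faithful for all these families. For such a tuple, integration over $s\in[0,1]$ gives
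\[
 \frac1n\sum_{i\in T_j}\psi_t(i_{<t},i)\ge\psi_{t-1}(i_{<t})-\eta .
\]
Use the actions of $\sigma$ in Eq.~\eqref{eq:tree}. Backward induction gives $W^j_t\ge\psi_t-(H-t)\eta$ along these actions, so $W_0^j\ge V(\sigma)-2H\eta$. This holds for at least $3M/4>q_0$ trees, and therefore for $\widehat v$.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

We prove Theorem~\ref{thm:lower} by constructing the system, exhibiting a policy of low risk, and bounding the success probability of an arbitrary learner.

\subsection{The system}

Put $h=H/\lambda^7\ge5\lambda\ge25$ and
\[
 R=\lfloor h\rfloor-2,\qquad S=\lceil\lambda^6\log(1/p_0)\rceil,\qquad
 w_r=\lambda^{2^r+r+2}\quad(0\le r\le R).
\]
Then $S\le\lambda^6\log(e/p_0)\le\lambda^7$, so $S(R+2)\le H$. Also
\begin{equation}\label{eq:windows}
 w_{r-1}^2=\lambda^rw_r,\qquad w_0^2=\lambda^6 .
\end{equation}

For every integer $y\ge2$ there are more than $y/(3\log 2y)$ primes in $(y,2y]$ \cite{finsler}. For $y=\lambda^R\ge4^R$ and $R\ge4$, this is at least $2^{R+1}/(R+1)$. Choose a set $\mathcal P$ of $\lfloor2^{R+1}/(R+1)\rfloor$ primes in $(\lambda^R,2\lambda^R]$, and let $\Pi$ be their product. Using $h-3\le R\le h-2$ and $h\ge\max\{\lambda,25\}$, we obtain
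\begin{equation}\label{eq:primes}
 \Pi\le\lambda^{2^{R+1}}\le w_R^2,\qquad
 \frac{|\mathcal P|}\lambda\ge\frac{2^{h-3}}{h^2}\ge2^{h/2}\ge N .
\end{equation}

The laws are indexed by $(X_1,\dots,X_S)\in\{0,\dots,\Pi-1\}^S$. The physical state is a pair $(x,\mu)\in\R^2$, initially $(0,1)$. There are $S$ phases of $R+2$ periods, followed by idle periods. In phase $s$, with $a$ denoting the action taken before the current shock, the system evolves as follows.
\begin{enumerate}
\item In the first period the shock is $(\ell,\rho)$, where $\ell$ is uniform on $\mathcal P$ and $\rho=X_s\bmod\ell$. The update is $x\leftarrow(a-\mu\rho)/\ell$.
\item The next periods are labeled $r=R,\dots,1$. The shock $\omega$ is uniform on the $\lambda^r$ integers in $(w_r-\lambda^r,w_r]$. The update is $x\leftarrow x-\omega a$.
\item In the last period the shock $c$ is uniform on $\{0,\dots,\lambda^6-1\}$, and the action has no effect. The update is $\mu\leftarrow x-\mu c$.
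\end{enumerate}
The shocks are independent. The dynamics do not depend on $X_1,\dots,X_S$, which enter only the laws in step~(1).

The actions lie in $[-\bar a,\bar a]$ with $\bar a=\lambda^{6S}w_R^2$. An affine change of variable turns this interval into $[0,1]$. For fixed shocks, the final value $\mu_H$ of $\mu$ is affine in the actions. Let $\bar\mu\ge1$ bound $|\mu_H|$ over all actions and shocks. Both budgets equal one. Consumption occurs only in period $H$ and equals $1+\mu_H/\bar\mu$ and $1-\mu_H/\bar\mu$. Both amounts lie in $[0,2]$, and failure occurs exactly when $\mu_H\ne0$.

\subsection{A policy of low risk}

Once $\mu=0$ at the start of a phase, zero actions keep it zero. Otherwise, take $a=\mu X_s$ in step~(1). By Eq.~\eqref{eq:primes}, $x/\mu=\lfloor X_s/\ell\rfloor$ is then an integer in $[0,w_R^2)$.

Suppose that $y=x/\mu$ is an integer in $[0,w_r^2)$ before the period labeled $r$. Write $y=w_ry_1+y_2$ with integers $0\le y_1,y_2<w_r$, and take $a=\mu y_1$. The new ratio is $y_2+(w_r-\omega)y_1$. It is a nonnegative integer less than $\lambda^rw_r=w_{r-1}^2$.

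Before step~(3), the ratio is therefore an integer $y\in[0,\lambda^6)$. That step multiplies $\mu$ by $y-c$, which is zero with probability $\lambda^{-6}$. We always have $|\mu|\le\lambda^{6S}$, so the actions are admissible. The risk of this policy is $(1-\lambda^{-6})^S\le p_0$. This proves part~(i).

\subsection{The risk of a learner}

Draw $X_1,\dots,X_S$ independently and uniformly. Fix a phase $s$. Condition on the data, the internal randomness of the learner and its policy, and the shocks of earlier phases, and suppose that $\mu\ne0$. The first action of the phase is then fixed.

For a prime $\ell$, let $\Oc_\ell\subset\R$ be the ring of rational numbers whose reduced denominator is not divisible by $\ell$. Every nonzero integer of absolute value less than $\ell$ is invertible in this ring. We show that $x/\mu$ is unlikely to enter $\Oc_\ell$, where $\ell$ is the prime drawn in this phase.

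After step~(1), $x/\mu=(a/\mu-\rho)/\ell$. At most one $\rho\in\{0,\dots,\ell-1\}$ puts this number in $\Oc_\ell$, because $(\rho-\rho')/\ell\notin\Oc_\ell$ for distinct residues. The data reveal $X_s$ modulo at most $N$ primes, and nothing else observed so far depends on $X_s$. By the Chinese remainder theorem, its residue modulo any other prime of $\mathcal P$ is conditionally uniform. By Eq.~\eqref{eq:primes}, $x/\mu\in\Oc_\ell$ after step~(1) with probability at most
\[
 N/|\mathcal P|+\lambda^{-R}\le2/\lambda .
\]

Suppose next that $x/\mu\notin\Oc_\ell$ before the period labeled $r$, and let $a$ be any real action. At most one value of $\omega$ gives $(x-\omega a)/\mu\in\Oc_\ell$. Indeed, two such values would give $(\omega-\omega')a/\mu\in\Oc_\ell$ with $0<|\omega-\omega'|<\lambda^r<\ell$. It would follow that $a/\mu\in\Oc_\ell$, and then that $x/\mu\in\Oc_\ell$, a contradiction. The ratio therefore enters $\Oc_\ell$ in this period with probability at most $\lambda^{-r}$.

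Since $\sum_{r\ge1}\lambda^{-r}\le2/\lambda$, the ratio belongs to $\Oc_\ell$ before step~(3) with probability at most $4/\lambda$. That step makes $\mu$ zero only if $x/\mu=c$. This is impossible when $x/\mu\notin\Oc_\ell$, and otherwise has probability at most $\lambda^{-6}$. Each phase thus takes a nonzero $\mu$ to zero with probability at most $4\lambda^{-7}$. Avoiding failure requires this to happen in some phase, so it has probability at most
\[
 4S\lambda^{-7}\le\frac{4\log(e/p_0)}\lambda<1-\alpha .
\]
The expected risk, averaged over $(X_1,\dots,X_S)$, exceeds $\alpha$. It therefore exceeds $\alpha$ under one of the laws, which proves part~(ii).\qed

\section{Proofs of the upper bounds at positive risk}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $F_H$ be the loss, which in part~(i) is the indicator of failure. Let $\widehat P_t$ be the empirical law of the records of period $t$, and define $F_{t-1}=\min_{a_t}\widehat P_tF_t$. The minimum is over $A$ in part~(i) and over $A'$ in part~(ii). It is attained, because only finitely many values occur. Since each recombination has the law of a scenario, $\E F_0$ is at most the expected loss of any comparison policy. For a policy $\widehat\pi$ that attains the minima,
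\begin{equation}\label{eq:telescope}
 \E_{\widehat\pi}F_H-F_0=\sum_{t=1}^H\E_{\widehat\pi}\bigl[(P_t-\widehat P_t)F_t(a_{\le t};\xi_{<t},\cdot)\bigr].
\end{equation}

Suppose that, for each history of shocks, $a_{\le t}$ is one of at most $e^\kappa$ candidates, each of which uses at most $\kappa$ specified records of period $t$. The function $F_t$ uses no record of that period. For each candidate, the specified records contribute at most $\kappa/N$ to the bracket in Eq.~\eqref{eq:telescope}. The other records contribute a centered sub-Gaussian variable with variance proxy $1/(4N)$. The expected maximum over the candidates is therefore at most $\kappa/N+\sqrt{\kappa/(2N)}$. This gives the stated bound when $\kappa\le N$, and the bound is trivial otherwise. In part~(ii) the candidates are the elements of $(A')^t$, so that part is proved.

For part~(i), fix the actions and shocks before period $t$. A \emph{continuation} is a vector of record indices for periods $t,\dots,H$. A set $\Lc$ of continuations is \emph{servable} if failure can be avoided on all of them, with each action depending only on the preceding indices. Let $Y(\Lc)\subseteq A$ be the set of actions $a_t$ with which this can be done. It is compact and convex by Assumption~\ref{ass}.

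We claim that $\Lc$ is servable if all its subsets of size at most $h_t=(d+1)^{H-t+1}$ are servable. This is trivial for $t=H+1$. Suppose that it holds for $t+1$. Once $a_t$ is fixed, continuations with different first indices are served separately. Hence
\begin{equation}\label{eq:helly}
 Y(\Lc)=\bigcap\{Y(\Lc'):\Lc'\subseteq\Lc,\ |\Lc'|\le h_{t+1}\}.
\end{equation}
Under the hypothesis of the claim, any $d+1$ sets on the right intersect, since the union of their continuations is servable. Helly's theorem proves the claim.

The policy selects a largest servable set $\Lc$ and takes the lexicographic maximum $a_t$ of $Y(\Lc)$. This action attains the minimum that defines $F_{t-1}$. The points lexicographically larger than $a_t$ form a convex set disjoint from $Y(\Lc)$. By Helly's theorem, this set is already disjoint from the intersection of at most $d$ sets in Eq.~\eqref{eq:helly}. Thus $a_t$ is the lexicographic maximum of $Y(\Lc'')$ for some $\Lc''\subseteq\Lc$ with $|\Lc''|\le(d+1)^H$.

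It follows that $a_{\le t}$ is determined by at most $H$ sets of at most $(d+1)^H$ continuations each. There are at most $(N+1)^{H^2(d+1)^H}=e^\kappa$ such lists, and each uses at most $H(d+1)^H\le\kappa$ records of period $t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:barrier}]
(i) Put $\underline z=e^{-(m+\bar u)/\theta}$. If some $z_{t,k}\le\underline z$, the reward \eqref{eq:barrier} equals $-m$. It is therefore unchanged when each $z_{t,k}$ is replaced by $\max\{z_{t,k},\underline z\}$. On $[\underline z,\infty)$, the function $\log(1+1/z)$ is $(1/\underline z)$-Lipschitz. Hence the loss $(\bar u-H^{-1}\sum_tr_t)/(m+\bar u)$ takes values in $[0,1]$ and is $L_m$-Lipschitz in the actions.

Divide $[0,1]^d$ into $\lceil L_m/\varepsilon\rceil^d$ equal cubes, and let $A'$ contain one point of $A$ from each cube that meets $A$. A policy is a function of the shocks, so rounding its actions to $A'$ raises its loss by at most $\varepsilon$. Proposition~\ref{prop:upper}(ii) adds at most another $\varepsilon$ at the stated sample size.

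(ii) Use Theorem~\ref{thm:lower} with $p_0=1/10$, $\alpha=9/10$ and horizon $\lfloor H/2\rfloor$, and append idle periods. Each consumption is affine on the unit cube with values in $[0,2]$, so it is $2$-Lipschitz in the maximum norm. A failure is charged in a fixed number of periods, which is at least $H/2$. The expected optimization error is therefore at least $m(9/10-1/10)/2=2m/5$ under one of the laws.
\end{proof}

\end{document}
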